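# The limits of pattern-wise local search for diversity-aware clustering: a linear ratio for k-median, an exponential one for k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

In diversity-aware clustering we choose $k$ centers, with at least a prescribed number from each of $t$ possibly intersecting groups. Thejaswi, Gadekar, Ordozgoiti and Osadnik proposed to enumerate the feasible membership patterns, run single-swap local search within each, and keep the best outcome. They left its approximation ratio open.

We analyze this heuristic with swaps of size $p$, in general metrics and for worst-case local optima. The ratio is unbounded if $p<2^t$. For fixed $t$ and $p\to\infty$, it tends to exactly $2t+3$ for $k$-median, and to $24\cdot 9^t+\Theta(3^t)$ for $k$-means. The lower bounds hold for every $p$, already for disjoint groups on a tree. The upper bounds hold for arbitrary groups, and they rely on patterns that need not contain an optimal solution. If only the pattern of an optimal solution is searched, the limits become $2^{t+1}+1$ and $\Theta(9^{2^t})$. No complexity assumption is used.

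## 1 Introduction

Suppose that a committee must be close to the population it represents and must also meet quotas for several overlapping groups. One way to form it is to decide first how many seats go to each combination of attributes. Members are then replaced by candidates with the same attributes for as long as this helps. Finally, the outcomes of all admissible seat allocations are compared.

This is the heuristic $\mathsf{LS}_1$ of Thejaswi, Gadekar, Ordozgoiti and Osadnik [11] for *diversity-aware $k$-median*. Their paper also gives parameterized algorithms with ratios $1+2/e+\epsilon$ for $k$-median and $1+8/e+\epsilon$ for $k$-means. In their experiments, however, $\mathsf{LS}_1$ is much faster than the parameterized approach and finds better solutions. They ask what it guarantees.

We consider both objectives, and we let the heuristic replace up to $p$ centers at once. The $t$ groups split the facilities into $2^t$ classes. Applying the analysis of Zhang et al. [13] to these classes gives the ratio $4\cdot2^t+5$ for $k$-median and large $p$. The largest published $k$-median lower bound that we know to hold for every $p$ is $5$, due to Friggstad and Zhang [3].

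**Contributions.** We determine how much larger swaps can improve the heuristic.

**Hard instances.**

- With $p<2^t$ the ratio is unbounded, even on the line and from a random start (Proposition 1). This includes $\mathsf{LS}_1$ itself.
- For every $p$, worst-case local optima force a ratio of at least $2t+3$ for $k$-median and at least $24\cdot9^t+4\cdot3^t-3$ for $k$-means, on tree metrics (Corollary 3). For four groups, as in the real-data experiments of [11], these values are $11$ and $157{,}785$.

**Matching guarantees.**

- For arbitrary groups and metrics, as $p\to\infty$, the $k$-median bound is exact and the $k$-means bound is exact up to a factor $1+O(3^{-t})$ (Theorem 4). The swap sizes in the proof depend only on $t$ and the accuracy, but they are very large.
- Searching only the seat allocation of an optimal solution replaces $t$ by $2^t-1$ in these bounds (Theorem 5). Enumeration is therefore worth exponentially more than knowing the optimal allocation.

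Section 2 gives the definitions and Section 3 the hard instances. Section 4 states the main theorems, and Section 5 proves their upper bounds. Related work and open questions follow in Sections 6 and 7. Two short proofs are in the Appendix.

## 2 Preliminaries

**Notation.** An instance consists of a finite metric space $(U,d)$, a nonempty multiset $C$ of clients, a set $F$ of facilities, groups $G_1,\dots,G_t\subseteq F$ with $t\ge1$, requirements $r[1],\dots,r[t]$, and a budget $k$. A set $S\subseteq F$ is *feasible* if $|S|=k$ and $|S\cap G_i|\ge r[i]$ for all $i$. We only consider instances that have a feasible set. The cost of $S$ is
$$\operatorname{cost}(S)=\sum_{c\in C}d(c,S)^z,$$
where $z=1$ for $k$-median and $z=2$ for $k$-means. The least cost of a feasible set is $\mathrm{OPT}$. Throughout, $m=2^t$ and $\gamma=2^z-1$.

For $b\in\{0,1\}^t$, the *class* $E_b$ consists of the facilities with membership vector $b$. Classes may be empty. We write $b(f)$ for the class of $f$. The *pattern* of $T\subseteq F$ is the vector $n(T)$ with entries $n_b(T)=|T\cap E_b|$. A pattern is *feasible* if it belongs to a feasible set. These are the multisets of classes enumerated in [11].

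A set $S$ is a *$p$-local optimum* if no $T$ with $n(T)=n(S)$ and $|S\setminus T|\le p$ is cheaper. For such $S$,
$$n(T)\le n(S)\ \text{ and }\ |S\setminus T|\le p\quad\Longrightarrow\quad \operatorname{cost}(T)\ge\operatorname{cost}(S), \tag{1}$$
because $T$ can be completed to the pattern $n(S)$ with facilities of $S\setminus T$.

**Definition (Pattern-wise local search).** The heuristic $\mathsf{LS}_1(p)$ computes a $p$-local optimum of every feasible pattern and returns the cheapest. Its ratio $\rho_z(t,p)$ is the infimum of the numbers $\rho$ with the following property: every instance with $t$ groups has a feasible pattern whose $p$-local optima all cost at most $\rho\cdot\mathrm{OPT}$. We define $\rho^{\mathrm{opt}}_z(t,p)$ in the same way, but require the pattern to be that of an optimal solution.

Both ratios are nonincreasing in $p$. Our bounds use the functions
$$R_1^-(h)=R_1^+(h)=2h+3,$$
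$$R_2^-(h)=24\cdot9^h+4\cdot3^h-3,\qquad R_2^+(h)=24\cdot9^h+8\cdot3^h+2 .$$

## 3 Hardness

Small swaps give no guarantee. Instances that need about $t$ simultaneous swaps were known [12]. A binary counter raises this to $2^t$, even when all patterns are tried. The proof is in Appendix A.1.

**Proposition 1.** *If $p<2^t$, then $\rho_z(t,p)=\infty$. Moreover, for every large $N$ there is an instance on the line, with $C=F$ and $k=2^t$, on which $\mathsf{LS}_1(p)$ with uniformly random starts has ratio at least $N/2$ with probability at least $1-2^t/N$. This holds for every rule for choosing improving swaps.*

The next construction withstands swaps of any fixed size. It iterates the idea behind the two-color example of [3]. Each class receives a price. Closing the center of a large star doubles the distance of its clients, so the total price of a class can be $\gamma$ times that of the next one. For $k$-median $\gamma=1$, and the losses add up. For $k$-means $\gamma=3$, and they compound. We use several copies of this hierarchy, so that every feasible pattern contains a bad local optimum.

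**Proposition 2.** *Let $h,p\ge1$ and $\epsilon>0$. There are a tree metric, facilities of classes $0,\dots,h$, and an integer vector $\vec r=(0,r_1,\dots,r_h)$ with the following properties, where $\vec e_j$ is the $j$-th unit vector.*

1. *Among all sets of $1+\sum_i r_i$ facilities there is a unique cheapest set $O$, and its pattern is $\vec r+\vec e_0$.*
2. *For each $j\in\{0,\dots,h\}$, the pattern $\vec r+\vec e_j$ has a $p$-local optimum $S_j$ with $\operatorname{cost}(S_j)\ge(R_z^-(h)-\epsilon)\operatorname{cost}(O)$.*

*Proof.* Let $a^*=3$ if $z=1$, and $a^*=4\cdot3^h+1$ if $z=2$. Fix a rational $a\in(1,a^*)$ and a large integer $M>p$. Define prices by
$$\lambda_h=(a+2)^z-a^z,\qquad \lambda_i=\gamma(M-p)\lambda_{i+1}\quad(0\le i<h).$$
The condition $a<a^*$ is equivalent to $a^z-1<\gamma^h\lambda_h$. Hence, for large $M$,
$$\lambda_0\ge M^h(a^z-1)+p\lambda_h. \tag{2}$$
We use rational client weights. Scaling all weights and prices by a common integer turns the weights into multiplicities.

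*Construction.* The instance has two kinds of pieces.

- The *hub piece* has a facility of class $0$, the hub. It is joined by unit edges to $M^h$ clients of weight $1$. Each of these is joined by an edge of length $a$ to a *private* facility of class $h$.
- A *star of level $i$*, for $0\le i<h$, has a central facility joined by unit edges to $M$ *tips*. Each tip is a facility of class $i+1$ and carries a client of weight $\lambda_{i+1}$.

A *tower* consists of $M^i$ stars of level $i$ for each $0\le i<h$. We take one hub piece and $h+1$ towers, numbered $0,\dots,h$. The center of a star of level $i\ge1$ has class $i$. The center of the level-$0$ star of tower $j$ has class $j$.

Join the pieces into a tree by very long edges. Then a client is served within its piece whenever possible, and a set that misses a piece costs more than any set that meets all pieces.

Put $r_i=(h+1)M^i$ for $i\ge1$. Let $O$ consist of the hub and all tips. It has pattern $\vec r+\vec e_0$ and cost $M^h$. It serves every client by its nearest facility, and each of its members is the unique nearest facility of some client. This proves the first claim.

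Let $S_j$ consist of the centers of tower $j$, the tips of the other towers, and all private facilities. Its pattern is $\vec r+\vec e_j$.

*Local optimality.* Charge $\lambda_i$ for each open facility of class $i$. Consider a swap that opens and closes at most $p$ facilities and leaves no piece empty. We claim that cost plus charge does not decrease in any piece.

- Suppose that all tips of a level-$i$ star are open. Closing a tip saves a charge of $\lambda_{i+1}$ and costs at least as much. Opening the center adds a charge.
- Suppose that only the center of a level-$i$ star is open. An opened tip saves $\lambda_{i+1}$ for its client and is charged the same amount. If the center is closed, at least $M-p$ clients move from distance $1$ to distance $2$. This costs at least $\gamma(M-p)\lambda_{i+1}=\lambda_i$, which covers the charge of the center. For $i=0$ we use $\lambda_0\ge\lambda_j$.
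- If the hub stays closed, closing a private facility moves its client from distance $a$ to $a+2$, at cost $\lambda_h$. If the hub is opened, the claim follows from (2).

A swap within a pattern preserves the total charge. Thus $S_j$ is a $p$-local optimum.

*The ratio.* We have $\operatorname{cost}(S_j)=M^ha^z+\sum_{i=1}^hM^i\lambda_i$. As $M\to\infty$,
$$\frac{\operatorname{cost}(S_j)}{\operatorname{cost}(O)}\longrightarrow a^z+\lambda_h(1+\gamma+\dots+\gamma^{h-1}).$$
Now let $a\to a^*$. For $z=1$ the limit is $3+2h$. For $z=2$ and $X=3^h$, it is $(4X+1)^2+(8X+4)(X-1)=24X^2+4X-3$. ∎

**Corollary 3.** *For all $t,p\ge1$ we have $\rho_z(t,p)\ge R_z^-(t)$, even for disjoint groups on a tree. Also, $\rho_z^{\mathrm{opt}}(t,p)\ge R_z^-(2^t-1)$.*

*Proof.* Let $k=1+\sum_ir_i$. For the first bound take $h=t$. Let $G_i$ be class $i$, with requirement $r_i$, and put class $0$ in no group. The feasible patterns are exactly $\vec r+\vec e_0,\dots,\vec r+\vec e_t$.

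For the second bound take $h=2^t-1$. Give the classes distinct membership vectors, and choose any requirements that $O$ satisfies. ∎

In the first instance, $S_0$ remains locally optimal under feasible $p$-swaps that change the pattern, since these cannot increase the total charge. So ordinary multi-swap local search also has an exponential locality gap for $k$-means with disjoint groups.

## 4 Our results

Our main theorem says that intersecting groups are essentially no worse than the disjoint groups of Corollary 3, although they create exponentially many classes.

**Theorem 4.** *For every $t\ge1$,*
$$\lim_{p\to\infty}\rho_1(t,p)=2t+3,$$
$$24\cdot9^t+4\cdot3^t-3\ \le\ \lim_{p\to\infty}\rho_2(t,p)\ \le\ 24\cdot9^t+8\cdot3^t+2 .$$

The parameterized algorithms of [11] are analyzed on the pattern of an optimal solution. For $t\ge2$, Theorem 4 cannot be proved in that way.

**Theorem 5.** *For every $t\ge1$ and $z\in\{1,2\}$,*
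$$R_z^-(2^t-1)\le\lim_{p\to\infty}\rho_z^{\mathrm{opt}}(t,p)\le R_z^+(2^t-1).$$
*The limit is thus $2^{t+1}+1$ for $k$-median and $\Theta(9^{2^t})$ for $k$-means.*

Corollary 3 gives the lower bounds in both theorems.

## 5 Analysis of the algorithm

**Intuition.** The hard instances need classes whose sizes lie on many different scales. We first show that a class with many spare seats has a low price (Section 5.1). We deduce that the ratio is governed by the number of scales (Section 5.2). Finally, feasibility imposes only $t+1$ linear conditions on a pattern. We can therefore give up a few cheap centers in large classes and hand their seats to small ones, until only $t+1$ scales remain (Section 5.3).

### 5.1 Moves and spare seats

Fix a $p$-local optimum $S$ and a nonempty set $O\subseteq F$ with $n(O)\le n(S)$. We use the standard maps of [3, 5, 6].

For $o\in O$, let $\pi(o)$ be a nearest facility of $S$. If $\pi^{-1}(s)\neq\emptyset$, let $\sigma(s)$ be a member of $\pi^{-1}(s)$ nearest to $s$. Note that $\pi(s)=\sigma(s)=s$ for $s\in S\cap O$. The members of $\pi^{-1}(s)\setminus\{\sigma(s)\}$ are the *leaves* of $s$. No leaf lies in $S$.

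The leaves of $s$ in one class, if there are any, form a *bunch* with *center* $s$. Put
$$N_b=\sum_{\text{bunches }W\subseteq E_b}(|W|-1),\qquad \nu_b=\#\{\text{leaves in }E_b\}+n_b(S)-n_b(O).$$
Clearly $\nu_b\ge N_b$.

We define *moves*, which we view as arcs of a multigraph. Its vertices are the classes and an extra vertex $*$.

- Each $s\in S\setminus O$ gives a move that closes $s$ and opens $\sigma(s)$. It is an arc $b(s)\to b(\sigma(s))$. If $\sigma(s)$ is undefined, the move only closes $s$ and is an arc $b(s)\to *$.
- Each leaf $o$ gives a move $*\to b(o)$ that opens $o$.
- Each class $b$ gives $n_b(S)-n_b(O)$ moves $*\to b$ that do nothing.

Every facility of $S\setminus O$ is closed by exactly one move, and every facility of $O\setminus S$ is opened by exactly one. There are $\nu_b$ arcs $*\to b$.

Let $S_B$ be the result of applying a set $B$ of moves to $S$. Call $B$ *balanced* if its in-degree equals its out-degree at every class, and hence also at $*$. In that case $n(S_B)\le n(S)$. The set of all moves is balanced.

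For a client $c$, let $s_c\in S$ and $o_c\in O$ be nearest facilities, at distances $x_c$ and $y_c$. Since $d(o_c,\pi(o_c))\le x_c+y_c$,
$$d(c,\pi(o_c))\le x_c+2y_c,\qquad d(c,\sigma(\pi(o_c)))\le2x_c+3y_c. \tag{3}$$
Every $S_B$ contains one of these two facilities. So $c$ pays at most $\xi_c=(2x_c+3y_c)^z$ in $S_B$, whether or not $B$ is balanced. Put
$$\Xi=\sum_c\xi_c\le13\big(\operatorname{cost}(S)+\operatorname{cost}(O)\big). \tag{4}$$

**Lemma 6.** *Let $B$ be balanced and let $Y\subseteq F$. Suppose that $|B|+m|Y|\le p$, and that $\nu_{b(f)}\ge2(|B|+|Y|)$ for all $f\in Y$. Then*
$$\operatorname{cost}(S)-\operatorname{cost}(S_B\cup Y)\le2\Xi\sum_{f\in Y}\frac1{\nu_{b(f)}} .$$

*Proof.* Decompose the set of all moves into simple directed cycles. Each cycle closes at most $m$ facilities, and exactly $\nu_b$ cycles contain an arc $*\to b$.

For each $f\in Y$ in turn, choose a uniformly random cycle that contains an arc $*\to b(f)$, has no move in $B$, and has not been chosen before. There are at least $\nu_{b(f)}/2$ candidates. Apply $B$ and all chosen cycles, but in the cycle chosen for $f$, open $f$ instead of making the move $*\to b(f)$.

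The resulting set $T$ satisfies the hypothesis of (1), so $\operatorname{cost}(T)\ge\operatorname{cost}(S)$. The facility that serves a client $c$ in $S_B\cup Y$ is closed by at most one cycle of the decomposition. It is therefore missing from $T$ with probability at most $\sum_{f\in Y}2/\nu_{b(f)}$. In that event $c$ pays at most $\xi_c$. Taking expectations proves the lemma. ∎

### 5.2 Bounding the ratio by the number of scales

We will add up test swaps with the following weights. The calculation is in Appendix A.2.

**Lemma 7.** *For every $h\ge1$ there are weights $0<w_0<\dots<w_h$ such that, for all $x,y\ge0$,*
$$x^z-R_z^+(h)\,y^z\le u\,(x^z-y^z)_+-w\big((x+2y)^z-x^z\big) \tag{5}$$
*holds for $(u,w)=(w_0,w_h)$, and for $(u,w)=(w_i-\gamma w_{i-1},\,w_{i-1})$ with $1\le i\le h$.*

**Lemma 8.** *For all $t,h\ge1$, $\Lambda\ge1$ and $\epsilon>0$ there is $p_0$ with the following property. Let $S$ and $O$ be as in Section 5.1, with $p\ge p_0$. Suppose that there are numbers $0<X_0\le\dots\le X_h$ and levels $\ell(b)\in\{0,\dots,h\}$ such that every class $b$ satisfies:*

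- *(A1) $N_b\le\Lambda X_{\ell(b)}$;*
- *(A2) if $N_b\ge\Lambda$, then $\nu_b+1\ge X_{\ell(b)}/\Lambda$;*
- *(A3) if $E_b\not\subseteq S$, then $\nu_b+1\ge X_0/\Lambda$.*

*Then $\operatorname{cost}(S)\le(R_z^+(h)+\epsilon)\operatorname{cost}(O)$.*

*Proof.* Fix a small $\delta\in(0,1)$ and an integer $\Gamma\ge6(h+1)m\Lambda^2/\delta$. Define
$$L(M)=(mM+1)\big(2m(M+1)+1\big)^m,\qquad M_0=1,\qquad M_{j+1}=\Gamma L(M_j)^2 .$$
We take $p_0=2m^2L(M_{\lceil1/\delta\rceil})^2$.

*Step 1: small and large bunches.* For some $j<\lceil1/\delta\rceil$, the clients whose $o_c$ lies in a bunch of size in $(M_j,M_{j+1}]$ satisfy $\sum\xi_c\le\delta\Xi$. Call these clients *exceptional*, and put $M=M_j$ and $L=L(M)$. A bunch is *small* if its size is at most $M$, and *large* if its size exceeds $\Gamma L^2$. A large bunch of class $b$ contributes at least $\Gamma L^2$ to $N_b$.

*Step 2: blocks.* For each $s\in S\setminus O$, join the move of $s$ and the moves of its small bunches into one unit. Every other move is a unit by itself. A unit has at most $mM+1$ moves. Its vector of in-degrees minus out-degrees at the classes lies in $\mathbb Z^m$ and has maximum norm at most $M+1$. These vectors sum to zero.

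The Steinitz lemma [4] states that vectors in $\mathbb R^m$ of norm at most $K$ and sum zero can be ordered so that all partial sums have norm at most $mK$, for any norm. As in [2], a zero-sum family of more than $(2m(M+1)+1)^m$ units therefore has two equal partial sums, and splits into two smaller zero-sum families. Repeating this partitions the moves into balanced *blocks* of at most $L$ moves, each a union of units.

The level of a bunch is that of its class. The *level* of a block is the least level of a large bunch whose center it closes, or $h+1$ if there is none. Give a block $B$ of level $i$ the weight $w(B)=w_{i-1}$, where $w_{-1}=0$.

*Step 3: facilities opened with too little weight.* For $o\in O\setminus S$, let $\tau(o)=\ell(b(o))$ if $o$ lies in a large bunch, and $\tau(o)=0$ otherwise. Call $o$ *short* if the block that opens it has level at most $\tau(o)$. Otherwise that block has weight at least $w_{\tau(o)}$.

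Fix $i\le h$. By (A1), there are at most $m\Lambda X_i/(\Gamma L^2)$ large bunches of level at most $i$. The blocks of level at most $i$ thus contain at most $m\Lambda X_i/\Gamma$ moves. This bounds the number of short $o$ with $\tau(o)=i$.

If such an $o$ exists, then so does a large bunch of level at most $i$. Then (A1) gives $X_i/\Lambda\ge\Gamma/\Lambda^2\ge4$. Apply (A2) if $o$ lies in a large bunch, and (A3) otherwise. In both cases $\nu_{b(o)}\ge X_i/(2\Lambda)\ge2$.

Write $g_c=(x_c^z-y_c^z)_+$. Applying Lemma 6 with $B=\emptyset$ and $Y=\{o\}$ to each short $o$ gives
$$\sum_{c:\ o_c\text{ short}}g_c\le\frac{4(h+1)m\Lambda^2}{\Gamma}\,\Xi. \tag{6}$$

*Step 4: test swaps.* For a block $B$ we define a set $Y_B$. For each facility $s$ closed by $B$, and each large bunch whose center is closed by $B$, include a member of that bunch nearest to $s$.

Then $|Y_B|\le mL^2$, and every $f\in Y_B$ has $\nu_{b(f)}\ge\Gamma L^2\ge2(|B|+|Y_B|)$. So Lemma 6 applies. Class $b$ has at most $\nu_b/(\Gamma L^2)$ large bunches, and each contributes at most $L$ facilities, all to the same $Y_B$. Hence
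$$\sum_Bw(B)\big(\operatorname{cost}(S)-\operatorname{cost}(S_B\cup Y_B)\big)\le\frac{2m\,w_h}{\Gamma}\,\Xi. \tag{7}$$

*Step 5: a single client.* Let $\Delta_c(B)=d(c,S_B\cup Y_B)^z-x_c^z$ and $\mu_c=(x_c+2y_c)^z-x_c^z$. Say that $B$ *strands* $c$ if $o_c$ lies in a large bunch and $B$ closes both $s_c$ and $\pi(o_c)$, which may coincide. For a non-exceptional client we claim that
$$\Delta_c(B)\le-g_c\,[B\text{ opens }o_c]+\mu_c\,[B\text{ closes }s_c]+\gamma g_c\,[B\text{ strands }c], \tag{8}$$
where brackets denote indicators. This is clear if $B$ does not close $s_c$. Otherwise there are three cases.

- If $B$ opens $o_c$, then $\Delta_c(B)\le y_c^z-x_c^z\le\mu_c-g_c$.
- If $B$ neither opens $o_c$ nor closes $\pi(o_c)$, then $\Delta_c(B)\le\mu_c$ by (3).
- If $B$ closes $\pi(o_c)$ without opening $o_c$, then $o_c$ is a leaf whose bunch is not small. As $c$ is not exceptional, the bunch is large, and $B$ strands $c$. The set $Y_B$ has a facility within distance $d(s_c,o_c)\le x_c+y_c$ of $s_c$. Thus
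$$\Delta_c(B)\le(2x_c+y_c)^z-x_c^z=\mu_c+\gamma(x_c^z-y_c^z)\le\mu_c+\gamma g_c,$$
where the equality holds for $z\in\{1,2\}$.

Now sum (8) over the blocks with weights $w(B)$. If $o_c\in S$, then $g_c=0$. Otherwise $o_c$ is opened with weight at least $w_{\tau(o_c)}-w_h[o_c\text{ short}]$. At most one block closes $s_c$, and if it strands $c$, its weight is at most $w_{\tau(o_c)-1}$. Consequently
$$\sum_Bw(B)\Delta_c(B)\le-u\,g_c+w\,\mu_c+w_hg_c\,[o_c\text{ short}].$$
Here $(u,w)=(w_i-\gamma w_{i-1},w_{i-1})$ if some block strands $c$ and $i=\tau(o_c)\ge1$. In all other cases $(u,w)=(w_0,w_h)$. By Lemma 7,
$$x_c^z-R_z^+(h)\,y_c^z\le-\sum_Bw(B)\Delta_c(B)+w_hg_c\,[o_c\text{ short}]. \tag{9}$$

For an exceptional client, $x_c^z\le\xi_c$, and only the block that closes $s_c$ can raise its cost. So (9) holds with its last term replaced by $(w_h+1)\xi_c$.

*Step 6: summation.* Sum over all clients and use (6), (7) and the choice of $\Gamma$. We obtain
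$$\operatorname{cost}(S)-R_z^+(h)\operatorname{cost}(O)\le(2w_h+1)\,\delta\,\Xi .$$
By (4), the lemma follows when $\delta$ is small enough in terms of $h$ and $\epsilon$. ∎

**Corollary 9.** *Let $p$ be large enough in terms of $t$ and $\epsilon$. If $S$ is a $p$-local optimum and $O\neq\emptyset$ satisfies $n(O)\le n(S)$, then $\operatorname{cost}(S)\le(R_z^+(m-1)+\epsilon)\operatorname{cost}(O)$.*

*Proof.* Sort the classes by nondecreasing $N_b$, and let $\ell(b)\in\{0,\dots,m-1\}$ be the position of $b$. Put $X_{\ell(b)}=N_b+1$. Since $\nu_b\ge N_b$, conditions (A1)–(A3) hold with $\Lambda=1$. ∎

Taking $O$ to be an optimal solution completes the proof of Theorem 5.

### 5.3 Finding a pattern with $t+1$ scales

The next lemma completes the proof of Theorem 4.

**Lemma 10.** *Let $0<\epsilon\le1$, and let $p$ be large enough in terms of $t$ and $\epsilon$. Every instance has a feasible pattern $n$ whose $p$-local optima all cost at most $(1+\epsilon)(R_z^+(t)+\epsilon)\,\mathrm{OPT}$.*

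*Proof.* If $\mathrm{OPT}=0$, the claim follows from Corollary 9. Assume $\mathrm{OPT}>0$. Fix an optimal solution $O^*$ and assign each client to a nearest facility in it.

*Step 1: giving up cheap centers.* Call $Q\subseteq O^*\cap E_b$ *removable* if the clients assigned to $Q$ can be served by $(O^*\cap E_b)\setminus Q$ at total cost at most $\epsilon\,\mathrm{OPT}/m$. Let $Q_b$ be a largest removable set of class $b$, and put $O=O^*\setminus\bigcup_bQ_b$. Then $\operatorname{cost}(O)\le(1+\epsilon)\mathrm{OPT}$. Define
$$q_b=|Q_b|,\qquad v_b=|E_b\setminus O^*|,\qquad \phi_b=\min(q_b,v_b).$$
Changing $n_b(O^*)$ by at most $\phi_b$ keeps it between $n_b(O)$ and $|E_b|$.

*Step 2: levels.* Let $a_b=(1,b)\in\{0,1\}^{t+1}$. These vectors span $\mathbb R^{t+1}$. Scan all $m$ classes by nonincreasing $\phi_b$, and keep a class if its vector is linearly independent of those already kept. Name the kept classes $\beta_t,\beta_{t-1},\dots,\beta_0$ in this order, and call them *basic*.

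Put $X_i=1+\phi_{\beta_i}$, so that $X_0\le\dots\le X_t$. Let $\ell(b)$ be the largest $i$ such that $a_b$ lies in the span of $a_{\beta_i},\dots,a_{\beta_t}$. Then $\ell(\beta_i)=i$. No class $b$ is scanned before $\beta_{\ell(b)}$, and so
$$1+\phi_b\le X_{\ell(b)}. \tag{10}$$

Let $H=(t+1)!$ and $D=|\det(a_{\beta_0},\dots,a_{\beta_t})|$, so $1\le D\le H$. By Cramer's rule, every $a\in\{0,1\}^{t+1}$ satisfies $Da=\sum_i\alpha_i(a)\,a_{\beta_i}$ with integers $|\alpha_i(a)|\le H$. Moreover, $\alpha_i(a_b)=0$ for $i<\ell(b)$.

*Step 3: the pattern.* Let $\theta=1/(6mH)$ and $\omega=(0,1,\dots,1)$. Start from $n=n(O^*)$ and make two rounds of changes.

(a) For each non-basic class $b$, let
$$j_b=\min\big(\lfloor\theta X_{\ell(b)}\rfloor,\ \lfloor v_b/D\rfloor\big).$$
Add $j_bD$ to $n_b$, and subtract $j_b\alpha_i(a_b)$ from $n_{\beta_i}$ for every $i$. This preserves $\sum_bn_ba_b$, that is, the total size and all group counts.

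(b) If $\theta X_0\ge1$, do the following for each non-basic class with $|E_b|-n_b<D$. Raise $n_b$ to $|E_b|$ and lower $n_{\beta_0}$ by the same amount. This lowers each group count by less than $D$. Then add $\alpha_i(\omega)$ to $n_{\beta_i}$ for every $i$, which raises each group count by $D$. The total size is unchanged.

Non-basic classes end with $n_b(O^*)\le n_b\le|E_b|$. Each of them changes $n_{\beta_i}$ by at most $H\theta X_i$ in (a), and by at most $2H\theta X_i$ in (b). The total change of $n_{\beta_i}$ is thus an integer of absolute value at most $X_i/2$, and hence at most $\phi_{\beta_i}$. Therefore $n$ is a feasible pattern, and for all $b$ and $i$,
$$n\ge n(O),\qquad |E_b|-n_b\le2v_b,\qquad n_{\beta_i}-n_{\beta_i}(O)+1\ge X_i/2. \tag{11}$$

Let $S$ be any $p$-local optimum with pattern $n$. We verify (A1)–(A3) for $S$ and $O$, with $h=t$.

*Step 4: condition (A1).* For large $p$, Corollary 9 gives $\operatorname{cost}(S)\le K\cdot\mathrm{OPT}$, where $K=2(R_z^+(m-1)+1)$. Put
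$$\Lambda=\max\big\{13m(K+1)/\epsilon,\ 1/\theta\big\},$$
which depends only on $t$ and $\epsilon$.

In each bunch of class $b$, mark a member nearest to the center. Exactly $N_b$ leaves of class $b$ are unmarked. An unmarked leaf $o$ is within distance $2d(o,S)$ of the marked member of its bunch. A client $c$ assigned to $o$ in $O^*$ is then within distance $3d(c,O^*)+2d(c,S)$ of that member. Serving the clients of all unmarked leaves in this way costs at most $13(K+1)\mathrm{OPT}$.

If $N_b>q_b$, consider the $q_b+1$ unmarked leaves for which this service is cheapest. They do not form a removable set, so
$$\frac{q_b+1}{N_b}\cdot13(K+1)\,\mathrm{OPT}>\frac{\epsilon\,\mathrm{OPT}}m .$$
Thus $N_b\le\Lambda(q_b+1)$ in every case. Leaves lie outside $S$, so (11) also gives $N_b\le|E_b|-n_b\le2v_b$. Together with (10), these bounds yield $N_b\le\Lambda(\phi_b+1)\le\Lambda X_{\ell(b)}$.

*Step 5: conditions (A2) and (A3).* Recall that $\nu_b\ge n_b-n_b(O)$. For a basic class, both conditions follow from (11). For a non-basic class with $j_b=\lfloor\theta X_{\ell(b)}\rfloor$, both follow from $\nu_b+1\ge j_b+1\ge\theta X_{\ell(b)}$.

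In the remaining case $j_b=\lfloor v_b/D\rfloor$, so $|E_b|-n_b<D$ after round (a). Then $N_b<D<\Lambda$, and (A2) is vacuous. If $\theta X_0\ge1$, round (b) ensures $E_b\subseteq S$, and (A3) is vacuous too. Otherwise $\nu_b+1\ge1>\theta X_0\ge X_0/\Lambda$.

Lemma 8 now gives $\operatorname{cost}(S)\le(R_z^+(t)+\epsilon)\operatorname{cost}(O)$, as required. ∎

## 6 Related work

Without group constraints, $p$-swap local search has ratio $3+2/p$ for $k$-median, as shown by Arya et al. [1]. Kanungo et al. [7] obtained $9+\epsilon$ for Euclidean $k$-means. Gupta and Tangwongsan [5] gave a simpler analysis, which yields a constant for $k$-means in general metrics.

Hajiaghayi, Khandekar and Kortsarz [6] analyzed local search with two colors of facilities. Friggstad and Zhang [3] proved that its ratio tends to $5$ as the swap size grows. Their work is the closest to ours, and corresponds to the case $t=z=1$ of Theorem 5. Opening leaves with more weight than their center is closed, as in Lemma 8, is an idea from these two papers. Krishnaswamy et al. [8] showed that no constant swap size gives a constant ratio when the number of colors grows. LP rounding does give a constant for matroid median [8, 9].

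**Algorithmic fairness.** Diversity-aware $k$-median was introduced by Thejaswi, Ordozgoiti and Gionis [12], who also gave the first bad examples for local search with intersecting groups. For $t$ disjoint groups, Zhang et al. [13] proved a $k$-median ratio of $4t+5$ with swaps of size $(t+1)^2$. Their swaps are far smaller than those in our upper bounds. The parameterized algorithms of [11] were extended to upper and lower quotas in [10]. Our lower bounds concern local search only and do not apply to these algorithms.

## 7 Conclusions & future work

Large swaps turn $\mathsf{LS}_1$ into a method whose $k$-median ratio is linear in the number of groups, however the groups intersect. For $k$-means in general metrics, no fixed swap size avoids an exponential worst-case ratio.

Several questions remain. We have not determined how quickly $\rho_z(t,p)$ approaches its limit. The coefficient of $3^t$ for $k$-means is known only to lie between $4$ and $8$. The instances of Proposition 2 are not Euclidean, and we have not shown that a random start reaches their bad local optima. Either restriction might allow better guarantees.

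## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.

[2] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 2020.

[3] Z. Friggstad, Y. Zhang. Tight analysis of a multiple-swap heuristic for budgeted red-blue median. arXiv:1603.00973, 2016.

[4] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.

[5] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[6] M. Hajiaghayi, R. Khandekar, G. Kortsarz. Local search algorithms for the red-blue median problem. *Algorithmica*, 2012.

[7] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*, 2004.

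[8] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, B. Saha. The matroid median problem. *SODA*, 2011.

[9] R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.

[10] S. Thejaswi, A. Gadekar, B. Ordozgoiti, A. Gionis. Diversity-aware clustering: computational complexity and approximation algorithms. arXiv:2401.05502, 2024.

[11] S. Thejaswi, A. Gadekar, B. Ordozgoiti, M. Osadnik. Clustering with fair-center representation: parameterized approximation algorithms and heuristics. arXiv:2112.07030, 2021.

[12] S. Thejaswi, B. Ordozgoiti, A. Gionis. Diversity-aware $k$-median: clustering with fair center representation. arXiv:2106.11696, 2021.

[13] Z. Zhang, J. Yang, L. Liu, X. Xu, G. Rong, Q. Feng. Towards a theoretical understanding of why local search works for clustering with fair-center representation. *AAAI*, 2024.

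## A Proofs

### A.1 Proof of Proposition 1

Identify the classes with $0,\dots,m-1$ by reading membership vectors in binary. Let $k=m$, and let every requirement be $m/2$. The pattern with one facility per class is feasible. Adding the requirements with weights $1,2,\dots,2^{t-1}$ shows that the class numbers of any feasible set sum to at least $m(m-1)/2$.

Place $m$ *sites* on the line, at mutual distance at least $N^3$. Site $i$ has *old* points of class $i$ and *new* points of class $i+1\bmod m$.

- A site $i<m-1$ is an interval of length $N^{-4}$, with $N^3$ old points and one new point.
- Site $m-1$ consists of two intervals of that length, at distance $1$. One holds $N$ old points and the other holds $N^2$ new points.

Every point is both a client and a facility. Call a solution *old* if it takes one old point from every site, and define *new* solutions likewise. For large $N$, a new solution costs at most $2N$, and an old one costs between $N^2$ and $2N^2$.

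A feasible set of cost below $N^2$ takes one point from each site, and at the last site it takes a new point, of class $0$. Its class numbers reach the sum $m(m-1)/2$ only if all its points are new. So every feasible solution that is not new costs at least $N^2$.

New solutions have one facility per class. In that pattern, a random start is old with probability at least $1-m/N$. Improving swaps from an old start keep one point at every site. If site $i$ uses a new point, then class $i+1\bmod m$ is taken, so the next site in cyclic order also uses a new point. Every solution reached is therefore old or new.

An old and a new solution differ in $m>p$ facilities, so the search stays among old solutions. The output then costs at least $N^2\ge(N/2)\,\mathrm{OPT}$. ∎

### A.2 Proof of Lemma 7

For $z=1$, take $w_i=i+1$. Every listed pair has $u=1$ and $w\le h+1$. The right-hand side of (5) is then at least $x-(2h+3)y$.

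For $z=2$, write $X=3^h$ and $R=24X^2+8X+2$, and take
$$w_i=3^{i+1}-\tfrac12+\tfrac14\,9^{\,i-h}.$$
Inequality (5) follows from $(u-1)x^2-4wxy+(R-u-4w)y^2\ge0$. For $u>1$, this holds whenever
$$(u-1)(R-u-4w)\ge4w^2. \tag{12}$$

For the pair $(w_0,w_h)$ it suffices to check $u=5/2\le w_0$, since the right-hand side of (5) is nondecreasing in $u$. With $w=w_h=3X-\frac14$, the two sides of (12) are $36X^2-6X+\frac34$ and $36X^2-6X+\frac14$.

For the other pairs, $u=w_i-3w_{i-1}=1+9^{\,i-h}/6$ and $w=w_{i-1}\le3^i\le X$. Hence $R-u-4w\ge24X^2$, and the left-hand side of (12) is at least $4\cdot9^i\ge4w^2$. ∎
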